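# WHAT TO REFRESH AND WHAT IT COSTS: MINIMAX COMPOSITE REGRET FOR CURRICULA WITH LAZY RE-EVALUATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A curriculum for Interactive Imitation Learning (IIL) must rank scenarios whose value changes with the learner, while re-evaluating only a few of them per episode. For $N$ scenarios and $K$ episodes, the regret theorem for COACH charges the curriculum $O(\sqrt{KN\log N})$ plus a term linear in the total drift $V$. Under the same assumptions, we replace both by one term of order $\min\{V,\sqrt V\}\,L\log N$, where $L$ is the refresh period. We then determine the minimax composite regret up to a factor $O(\log^2N)$. With drift at most $\rho$ per episode and $K\ge L$, its curriculum part is $\min\{1,\rho L\}\sqrt{KL}$ when the refresh rule is given. It falls to $\min\{\rho L^2+\rho\sqrt{KL},\ L+\sqrt{\rho KL}\}$ when the learner chooses three or more refreshes per episode. For the supervision part, no rule beats the worst case of COACH's rule by more than a factor of two. Rewards may react to the entire history.

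## 1 INTRODUCTION

In IIL, a policy learns from expert interventions, and a scheduler picks the scenario and the expert for each episode. COACH (Anonymous, 2027) makes these choices with two bandits. Scoring every scenario after every policy update is expensive, so it caches the scores and refreshes each with probability at least $p_{\min}$ per episode. Its main theorem (Theorem A.8 there) bounds the sum of the two regrets by

$$O\big(\sqrt{KN\log N}\big)+2\min\Big\{K,\frac{(\log N+2)V}{p_{\min}}\Big\}+\Big(c_\alpha\sqrt{2KQ_K}+2B_K+\varepsilon K\Big).\tag{1}$$

The last bracket concerns supervision and is defined in Appendix A.6. The first term persists when nothing drifts, and the second is linear in $K$ under any steady drift. This leaves two questions: ***How much*** *regret do stale scores really cause? And* ***how much*** *of it can be avoided by choosing what to refresh?*

Both are complicated by the fact that rewards react to the scheduler. An environment can hide a good scenario just after a refresh, or penalize one that was just inspected. On the other hand, slow drift makes large gaps last, and a scheduler that sees one can profit from it. The minimax rate depends on the balance between these effects.

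Our contributions are:

- **A sharper theorem under the same assumptions.** For any refresh rule, the first two terms of (1) become $11(\log N+1)\min\{V,\sqrt V\}/p_{\min}$, with no knowledge of the drift or horizon.
- **Certified redirection.** With $n\ge3$ chosen refreshes per episode, the leading term becomes $O(\sqrt{(N/n)W\log N})$, where $W$ is the sum of *squared* drift bounds.
- **Matching lower bounds** for both refresh models, at every drift rate and every horizon of at least one refresh period, and for supervision.

Table 1: Curriculum regret at drift $\rho$ per episode, without logarithms. Here $L=1/p_{\min}$ for a given refresh rule, $L=N/n$ for chosen refreshes, and $K\ge L$.

| Result | Feedback | Regret |
|---|---|---|
| Anonymous (2027) | given refreshes | $\sqrt{KN}+\min\{1,\rho L\}K$ |
| Seldin et al. (2014) | $n$ chosen observations | $\sqrt{KL}$ |
| Bubeck et al. (2019) | played arm | $N+\sqrt{\rho KN}$ |
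| Zhang (2026), oblivious rewards only | played arm | $N+\rho\sqrt{KN}$ |
| **Theorem A.11 (tight)** | given refreshes | $\min\{1,\rho L\}\sqrt{KL}$ |
| **Theorem A.11 (tight)** | $n\ge3$ chosen refreshes | $\min\{\rho L^2+\rho\sqrt{KL},\ L+\sqrt{\rho KL}\}$ |

## 2 Related Work

**Curricula and Limited Observation.** Graves et al. (2017) and Matiisen et al. (2019) select tasks by learning progress, and COACH adds lazy re-evaluation. Its feedback resembles label-efficient prediction and prediction with limited advice (Seldin et al., 2014). Mitra & Gopalan (2019) adapt the former to slowly varying data. Thune & Seldin (2018) adapt the latter to the range of the losses by estimating differences from a sampled arm, a device we reuse. Our bounds do not need the rewards of different scenarios to be close.

**Path-Length Regret.** Optimistic learning exploits predictable rewards (Rakhlin & Sridharan, 2013), and Wei & Luo (2018) predict each arm by its last observed value. The closest work is Bubeck et al. (2019), who cancel estimation variance by favoring a recently good arm and obtain a first-order bound against adaptive adversaries. Zhang (2026) proves a second-order bound for oblivious adversaries. Both use one observation per round and need no per-round drift bounds. With such bounds and a refresh budget, we obtain second-order regret against adaptive rewards, together with the optimal dependence on the budget.

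**Contextual Expert Allocation.** Sharp rates are known for linear rewards with adaptive menus (Jin, 2026), and Hu et al. (2026) treat drifting parameters. COACH assumes only calibrated confidence widths, and we keep that assumption.

## 3 Problem Formulation

**Scenarios and Refreshes.** Before episode $k$, the history determines a reward vector $r_k\in[0,1]^N$, with $N\ge2$. The learner trains on a scenario $z_k$ and then sees $r_{k,z}$ for $z$ in a refresh set $S_k$. It knows $r_1$ initially. The cache $\hat r_{k,z}$ is the last value of $z$ seen before episode $k$.

**Two Refresh Models.** Under a *given* rule, such as COACH's re-evaluation bandit, $z$ enters $S_k$ with a known conditional probability $p_{k,z}\ge p_{\min}$. We then put $L=1/p_{\min}$. Under *chosen* refreshes, the learner picks any $S_k$ with $|S_k|\le n$, where $n\le N$. We then put $L=N/n$.

**Drift.** Deterministic numbers $\rho_k$ bound $\|r_{k+1}-r_k\|_\infty$. Set $\rho_K=0$ and
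$$\rho=\max_k\rho_k,\qquad V=\sum_k\rho_k,\qquad W=\sum_k\rho_k^2 .$$
We assume $\rho>0$, since otherwise a maximizer of $r_1$ has no regret.

**Optimization Objective.** The learner also selects one of $M\ge2$ experts per episode. It minimizes COACH's composite regret $R_{\rm COACH}=R_{\rm cur}+R_{\rm sup}$, defined in Appendix A.1.

## 4 Methodology

### 4.1 Curriculum Bandit

#### 4.1.1 Rule I: Corrected Caches

COACH feeds cached values to Exp3 as if they were rewards. Rule I uses them as predictions and corrects their error:
$$X_{k,z}=\frac{(r_{k,z}-\hat r_{k,z})\mathbf 1\{z\in S_k\}}{p_{k,z}},\qquad Z_k=\sum_{j\le k}(\hat r_j+X_j).$$
It draws $z_k$ from $q_{k,z}\propto\exp(\eta_k(Z_{k-1,z}+\hat r_{k,z}))$.

The learning rate is that of AdaHedge (de Rooij et al., 2014). With $\Psi_\eta(x)=\eta^{-1}\log(N^{-1}\sum_ze^{\eta x_z})$, set
$$\nu_k=\Psi_{\eta_k}(Z_k)-\Psi_{\eta_k}(Z_{k-1}+\hat r_k)-\langle q_k,X_k\rangle,\qquad \Gamma_k=\sum_{j\le k}\nu_j,\qquad \eta_k=\frac{\log N}{\Gamma_{k-1}}.$$
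While $\Gamma_{k-1}=0$, take $\Psi_\infty=\max$ and let $q_k$ be uniform on the maximizers. This rule combines standard tools; its optimality is the new fact.

#### 4.1.2 Rule II: Certified Redirection

A large gap between two scenarios makes importance-weighted estimates noisy. The same gap proves that one scenario will beat the other for several more episodes. Rule II stores this proof as a *certificate*: a witness $w_{k,z}$ and a margin $u_{k,z}$ such that
$$r_{k,w_{k,z}}\ge r_{k,z}+u_{k,z}.\tag{2}$$
Training on the witness in place of $z$ earns enough to pay for the noise.

For $n\ge3$, split the scenarios into $J=\lceil N/\lfloor(n-1)/2\rfloor\rceil\le5L$ groups of size at most $\lfloor(n-1)/2\rfloor$. Put $\omega=\rho J$.

> **Algorithm 1** Certified Redirection
>
> **Initialize:** $q_1$ uniform, $u_{1,z}=0$, $w_{1,z}=z$. **For** $k=1,\dots,K$:
>
> 1. Let $\hat r_k^*=\max_z\hat r_{k,z}$ and draw $z\sim q_k$. If $\hat r_{k,z}<\hat r_k^*-3\omega$, train on a maximizer of the cache. Otherwise train on $w_{k,z}$.
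> 2. Independently draw an anchor $a_k\sim q_k$ and a uniform group $T_k$. Refresh $a_k$, $T_k$, and the next group in a fixed cyclic order.
> 3. Write $y_{k,z}=\max\{r_{k,z},\hat r_k^*-4\omega\}$ and $\Delta_{k,z}=y_{k,a_k}-y_{k,z}$.
> 4. *Renew* every $z\in T_k$ with $\Delta_{k,z}>4\rho_k$: set $w_{k+1,z}=a_k$ and $u_{k+1,z}=\Delta_{k,z}/5$.
> 5. For every other $z$, set $u_{k+1,z}=(u_{k,z}-2\rho_k)_+$. Keep its witness if this is positive, and otherwise reset the witness to $z$.
> 6. Update $q_{k+1,z}\propto q_{k,z}e^{\eta X_{k,z}}$, where
> $$X_{k,z}=-J\Delta_{k,z}\mathbf 1\{z\in T_k\}+\frac{u_{k,z}^2-u_{k+1,z}^2}{8\rho}.$$

The last term books the future profit of a certificate at the moment the noise is incurred. It telescopes for any fixed comparator.

#### 4.1.3 Rule III: Winner Replay

Under fast drift, certificates expire quickly, and we use a version of the bias of Bubeck et al. (2019). Refresh two independent anchors $a_k,a_k'\sim q_k$ and an independent uniform group $T_k$. Starting from uniform $q_1$, update $q_{k+1,z}\propto q_{k,z}e^{\eta X_{k,z}}$ with
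$$X_{k,z}=J(r_{k,z}-r_{k,a_k})\mathbf 1\{z\in T_k\}.$$
Let $v_k$ be the better anchor, with $v_0$ arbitrary. In episode $k$, train on $v_{k-1}$ with probability $2\eta J$, and otherwise on a fresh draw from $q_k$.

### 4.2 Supervision Bandit

We keep COACH's upper-confidence-bound (UCB) rule. Lemma A.10 shows that it is minimax within a factor of two under the calibration assumption.

### 4.3 The Complete Algorithm

With a given refresh rule, run Rule I. With chosen refreshes, run whichever of Rules II and III has the smaller bound in Lemmas A.6 and A.7.

**Theoretical Performance:** Theorem A.11 states the composite bounds and their optimality. Appendix A contains all assumptions and proofs.

## 5 Discussion

**The Value of Choosing Refreshes.** If $\rho L\le1$ and $K\ge L^3$, the two minimax curriculum rates are $\rho L^{3/2}\sqrt K$ and $\rho\sqrt{KL}$. A guarantee based only on refresh coverage therefore loses a factor $L$.

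**Regret Has a Plateau.** With chosen refreshes and $\rho L\le1$, the rate stays at $\rho L^2$ for all $L\le K\le L^3$. For $\rho L>1$ it passes through $L$, $\sqrt{\rho KL}$, $\rho L^2$ and $\rho\sqrt{KL}$, with transitions at $K=L/\rho$, $\rho L^3$ and $L^3$.

Adaptivity matters in the middle regimes. For $n=3$, $\rho=N^{-1/2}$ and $K=\lceil N^{5/2}\rceil$, our lower bound has order $N^{3/2}$. Against oblivious rewards, Zhang (2026) attains $\widetilde O(N^{5/4})$.

**Limitations and Future Work.** Like (1), our results concern a surrogate regret with exact refreshes, not the quality of the final policy. Rules II and III need $n\ge3$ and known drift bounds. The supervision term can still be linear in $K$, which Lemma A.10 shows is unavoidable under calibration alone. Constants are not optimized, and we report no experiments.

## 6 Conclusion

The linear drift term in COACH's theorem is unnecessary. The cost of lazy re-evaluation grows at most as the square root of the total drift, and choosing the refreshes lowers it further. The resulting composite bounds are minimax up to logarithms in the number of scenarios.

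## A Theoretical Derivations

### A.1 Scope and Regret Definition

**Timing and notation.** Let $\mathcal F_{k-1}$ be the history before episode $k$, and write $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_{k-1}]$. Let $\mu_{k,m}\in[0,1]$ be the mean utility of expert $m$ given everything preceding the choice $m_k$. Squares of vectors are coordinatewise. The letters $c,C$ denote positive absolute constants.

**Benchmarks.** As in Anonymous (2027),
$$R_{\rm cur}=\max_z\mathbb E\sum_{k=1}^K(r_{k,z}-r_{k,z_k}),\qquad R_{\rm sup}=\mathbb E\sum_{k=1}^K\big(\max_m\mu_{k,m}-\mu_{k,m_k}\big).$$
Our two rates are
$$\Phi_{\rm given}=\min\{1,\rho L\}\sqrt{KL},\qquad \Phi_{\rm chosen}=\min\big\{\rho L^2+\rho\sqrt{KL},\ L+\sqrt{\rho KL}\big\}.$$

### A.2 Assumptions

These are the three assumptions behind (1), with cached feedback.

**Assumption A.1 (Drift).** Each $r_k\in[0,1]^N$ is $\mathcal F_{k-1}$-measurable, and $\|r_{k+1}-r_k\|_\infty\le\rho_k$ almost surely for $k<K$.

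**Assumption A.2 (Refreshes).** The vector $r_1$ is known, and refreshes are exact. Under a given rule, conditionally on everything preceding the draw of $S_k$, each $z$ lies in $S_k$ with probability $p_{k,z}\ge p_{\min}>0$.

**Assumption A.3 (Calibration).** The learner sees predictions $F_{k,m}$ and features $g_{k,m}\in\mathbb R^d$ of norm at most $G$. Fix $\delta_0>0$ and $0<\lambda\le1$. Let $\Lambda_1=\delta_0I$ and $\Lambda_{k+1}=\lambda\Lambda_k+g_{k,m_k}g_{k,m_k}^\top$, or use the diagonal version of this update. Put $s_{k,m}=(g_{k,m}^\top\Lambda_k^{-1}g_{k,m})^{1/2}$. For deterministic $\bar\alpha,b_k\ge0$, with probability at least $1-\varepsilon$,
$$|\mu_{k,m}-F_{k,m}|\le\bar\alpha s_{k,m}+b_k\quad\text{for all }k,m.$$

The UCB rule maximizes $F_{k,m}+\bar\alpha s_{k,m}$. Minimax statements range over all rewards, predictions, features and given refresh rules that these assumptions allow.

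### A.3 Lazy-Feedback Error

**Lemma A.4 (Moments of the cache error).** Let $e_k=\|r_k-\hat r_k\|_\infty$. Under a given refresh rule,
$$e_k\le\min\{1,V\},\qquad \mathbb E\sum_ke_k\le(\log N+2)LV,\qquad \mathbb E\sum_ke_k^2\le C\rho^2KL^2\log^2N.$$
If $K\ge L$, then also $\mathbb E\max_ke_k\le C\rho\sqrt{KL}\log N$.

*Proof.* The first bound is immediate. Let $\tau_k$ be the largest age of a cached value in episode $k$. Iterating Assumption A.2 and taking a union bound gives
$$\Pr(\tau_k>j)\le\min\{1,Ne^{-j/L}\}\qquad(j=0,1,\dots).$$
These bounds sum to at most $L(\log N+2)$. Since $e_k\le\sum_{j=0}^{k-2}\rho_{k-1-j}\mathbf 1\{\tau_k>j\}$, the second claim follows. That claim is due to Anonymous (2027).

The same tail gives $\mathbb E\tau_k^2\le CL^2\log^2N$, and $e_k\le\rho\tau_k$ gives the third claim.

Finally, $\tau_1=0$ and $\tau_{k+1}\le\tau_k+1$, so $(\max_k\tau_k)^3\le3\sum_k\tau_k^2$. By Jensen's inequality, $\mathbb E\max_k\tau_k\le C(KL^2\log^2N)^{1/3}$. For $K\ge L$ this is at most $C\sqrt{KL}\log N$. □

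### A.4 Curriculum Regret

**Lemma A.5 (Corrected caches).** Rule I satisfies
$$R_{\rm cur}\le2\sqrt{2L\log N\;\mathbb E\sum_ke_k^2}+4(2\log N+1)L\;\mathbb E\max_ke_k .$$

*Proof.* The function $\Psi_{\eta_k}$ is convex, and $q_k$ is a subgradient at $Z_{k-1}+\hat r_k$. Hence $\nu_k\ge0$ and
$$\Psi_{\eta_k}(Z_k)-\Psi_{\eta_k}(Z_{k-1})\le\langle q_k,\hat r_k+X_k\rangle+\nu_k .$$
Now $\Psi_\eta$ is nondecreasing in $\eta$, the rates $\eta_k$ are nonincreasing, and $\Psi_\eta(x)\ge\max_zx_z-\eta^{-1}\log N$. Summing over $k$ gives
$$\max_zZ_{K,z}-\sum_k\langle q_k,\hat r_k+X_k\rangle\le2\Gamma_K .$$
The vector $\hat r_k+X_k$ is conditionally unbiased for $r_k$, so $R_{\rm cur}\le2\,\mathbb E\Gamma_K$.

The entries of $X_k$ lie in an interval of length $\bar X=2L\max_je_j$, so $\nu_k\le\bar X$. If $\eta_k\bar X\le1$, then $e^x\le1+x+x^2$ for $x\le1$ gives $\nu_k\le\eta_k\langle q_k,X_k^2\rangle$. Otherwise $1/\eta_k\le\bar X$. In both cases, $\nu_k/\eta_k\le\langle q_k,X_k^2\rangle+\bar X\nu_k$. Therefore
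$$\Gamma_K^2=\sum_k(2\nu_k\Gamma_{k-1}+\nu_k^2)\le2\log N\sum_k\langle q_k,X_k^2\rangle+(2\log N+1)\bar X\,\Gamma_K .$$
It follows that
$$\Gamma_K\le\Big(2\log N\sum_k\langle q_k,X_k^2\rangle\Big)^{1/2}+(2\log N+1)\bar X .$$
Conclude with $\mathbb E_k\langle q_k,X_k^2\rangle\le Le_k^2$ and Jensen's inequality. □

The next two proofs use the standard exponential-weights inequality. If $q_1$ is uniform, $q_{k+1,z}\propto q_{k,z}e^{\eta X_{k,z}}$ and $\eta X_{k,z}\le1$ throughout, then for every $z$,
$$\sum_kX_{k,z}\le\frac{\log N}{\eta}+\sum_k\langle q_k,X_k+\eta X_k^2\rangle.\tag{3}$$

**Lemma A.6 (Certified redirection).** With $\eta=\min\{(1600\rho J^2)^{-1},\sqrt{\log N/(32JW)}\}$, Rule II satisfies
$$R_{\rm cur}\le12\sqrt{JW\log N}+1601\,\rho J^2\log N .$$

*Proof.* *Step 1: certificates are valid.* The cyclic refresh keeps every age at most $J$, so $\|r_k-\hat r_k\|_\infty\le\omega$. Thus $y_{k,z}\in[\hat r_k^*-4\omega,\hat r_k^*+\omega]$. This gives $|\Delta_{k,z}|\le5\omega$ and $0\le u_{k,z}\le\omega$.

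We prove (2) by induction. At a renewal, $\Delta_{k,z}>0$, so $y_{k,a_k}=r_{k,a_k}$ and $r_{k,a_k}-r_{k,z}\ge\Delta_{k,z}$. One episode later, this gap is at least $\Delta_{k,z}-2\rho_k\ge\Delta_{k,z}/5$. Without a renewal, either the witness is reset to $z$ with margin zero, or the margin drops by $2\rho_k$, which is the most a gap can shrink.

*Step 2: redirection earns the margin.* Suppose line 1 draws $z$.

- If $\hat r_{k,z}\ge\hat r_k^*-3\omega$, then $y_{k,z}=r_{k,z}$, and the witness earns at least $y_{k,z}+u_{k,z}$.
- Otherwise $y_{k,z}\le\hat r_k^*-2\omega$, and the cache maximizer earns at least $\hat r_k^*-\omega\ge y_{k,z}+u_{k,z}$.

Hence
$$\mathbb E_k\,r_{k,z_k}\ge\langle q_k,y_k+u_k\rangle.\tag{4}$$

*Step 3: margins pay for variance.* Write $(u_{k,z}^2-u_{k+1,z}^2)/(8\rho)=Y_z^+-Y_z^-$, where
$$Y_z^-=\frac{\Delta_{k,z}^2}{200\rho}\mathbf 1\{z\text{ is renewed}\}.$$
Both $Y_z^+$ and $Y_z^-$ lie in $[0,\rho J^2/8]$. Without a renewal, $Y_z^+\le u_{k,z}/2$. A renewal has probability at most $1/J$ and gives $Y_z^+=u_{k,z}^2/(8\rho)\le Ju_{k,z}/8$. So $\mathbb E_kY_z^+\le5u_{k,z}/8$.

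Define
$$\Theta_k=\sum_{z,a}q_{k,z}q_{k,a}(y_{k,a}-y_{k,z})^2\,\mathbf 1\{y_{k,a}-y_{k,z}>4\rho_k\}.$$
Independence of $a_k$ and $T_k$ gives $\mathbb E_k\langle q_k,Y^-\rangle=\Theta_k/(200\rho J)$. Exchanging the roles of $z$ and $a$ gives
$$\mathbb E_k\sum_{z\in T_k}q_{k,z}J\Delta_{k,z}=0,\qquad \mathbb E_k\sum_{z\in T_k}q_{k,z}J^2\Delta_{k,z}^2\le J(16\rho_k^2+2\Theta_k).$$

The choice of $\eta$ ensures $\eta|X_{k,z}|\le1$ and $2\eta(Y_z^+-Y_z^-)^2\le\frac12(Y_z^++Y_z^-)$. Consequently,
$$X_{k,z}+\eta X_{k,z}^2\le\big(-J\Delta_{k,z}+2\eta J^2\Delta_{k,z}^2\big)\mathbf 1\{z\in T_k\}+\tfrac32Y_z^+-\tfrac12Y_z^- .$$
Averaging yields
$$\mathbb E_k\langle q_k,X_k+\eta X_k^2\rangle\le\langle q_k,u_k\rangle+32\eta J\rho_k^2+\Big(4\eta J-\frac1{400\rho J}\Big)\Theta_k.\tag{5}$$
The coefficient of $\Theta_k$ is nonpositive.

*Step 4: summation.* For fixed $z$, the margin terms telescope. Since $y_{k,z}\ge r_{k,z}$,
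$$\mathbb E\sum_kX_{k,z}\ge\mathbb E\sum_k\big(r_{k,z}-\langle q_k,y_k\rangle\big)-\rho J^2/8 .$$
Combining this with (3), (4) and (5) gives
$$R_{\rm cur}\le\frac{\log N}{\eta}+32\eta JW+\frac{\rho J^2}{8}.$$
Substituting $\eta$ proves the lemma. □

**Lemma A.7 (Winner replay).** With $\eta=\min\{(2J)^{-1},\sqrt{\log N/(2J(V+1))}\}$, Rule III satisfies
$$R_{\rm cur}\le2\sqrt{2J(V+1)\log N}+2J\log N .$$

*Proof.* Let $\bar r_k=\langle q_k,r_k\rangle$ and $\chi_k=\sum_{z,a}q_{k,z}q_{k,a}|r_{k,z}-r_{k,a}|$. Then
$$\mathbb E_kX_{k,z}=r_{k,z}-\bar r_k,\qquad \mathbb E_k\langle q_k,X_k\rangle=0,\qquad \mathbb E_k\langle q_k,X_k^2\rangle\le J\chi_k.$$
By (3),
$$\mathbb E\sum_k(r_{k,z}-\bar r_k)\le\frac{\log N}{\eta}+\eta J\,\mathbb E\sum_k\chi_k .$$
The better anchor satisfies $\mathbb E_kr_{k,v_k}=\bar r_k+\chi_k/2\le1$ and $r_{k+1,v_k}\ge r_{k,v_k}-\rho_k$. Summing gives
$$\mathbb E\sum_k(r_{k,v_{k-1}}-\bar r_k)\ge\tfrac12\,\mathbb E\sum_k\chi_k-V-1 .$$
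Replay has probability $2\eta J$, so the terms in $\chi_k$ cancel. This leaves $R_{\rm cur}\le\eta^{-1}\log N+2\eta J(V+1)$. Substitute $\eta$. □

### A.5 Curriculum Lower Bounds

In this subsection the drift bound is $\rho\in(0,1]$ at every step, and $K\ge\max\{2,L\}$. Each environment draws a hidden seed, which determines a comparator $z^*$. We bound the regret against $z^*$ averaged over the seed. Some fixed seed then forces at least that much regret, and its rewards are functions of the history.

We use blocks of $2h$ episodes. If episode $k$ has position $i\in\{0,\dots,2h-1\}$ in its block, put $t_k=\min\{i,2h-i\}$. Then $t_k\le h$, and $t_k$ sums to $h^2$ over a block. After the last block used, put $t_k=0$.

**Lemma A.8 (Chosen refreshes).** For every $1\le n\le N$ and every learner, some environment forces $R_{\rm cur}\ge c\,\Phi_{\rm chosen}$.

*Proof.* We have
$$\Phi_{\rm chosen}\le\min\{\rho L^2,L\}+\rho\sqrt{KL}+\min\{\rho L^2,\sqrt{\rho KL}\},\tag{6}$$
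so it suffices to force each term separately. Throughout, $z^*$ is uniform.

*Step 1: one rising scenario.* Let $r_{k,z}=\min\{1,\rho(k-1)\}\mathbf 1\{z=z^*\}$. No episode has negative regret, and the refreshes of episode 1 reveal nothing. For $2\le k\le2+L/4$,
$$\Pr(z_k=z^*)\le\frac{1+n(k-2)}N\le\frac34 .$$
At least $L/4$ of these episodes lie within the horizon. Summing over them gives regret at least $c\min\{\rho L^2,L\}$.

*Step 2: rare dips with a surcharge.* We adapt the hidden-arm argument of Auer et al. (2002), with a stopping rule in the spirit of Marinov & Zimmert (2021). Take integers $h,K'$ with $1\le h\le1/\rho$ and $\max\{2h,hL\}\le K'\le K$. Use $\ell=\lfloor K'/(2h)\rfloor\ge K'/(4h)$ blocks, and set
$$\theta=\frac1{2h},\qquad\delta=\frac1{24}\sqrt{\frac{hL}{K'}},\qquad j=\Big\lceil\frac{8K'}L\Big\rceil\le\frac{9K'}L .$$

In each block, each scenario independently *dips* with probability $\theta$, except that $z^*$ dips with probability $\theta(1-\delta)$. A refresh at an episode with $t_k>0$ is an *inspection*. The loss $1-r_{k,z}$ equals

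- $\rho t_k$ if $z$ dips;
- the *surcharge* $\theta\rho t_k$ if $z$ does not dip and was inspected earlier in the block;
- zero otherwise.

A block is *live* if $z^*$ was inspected in fewer than $j$ earlier blocks. In all other blocks, every loss is zero. Since $\rho t_k\le1$ and $\theta\rho t_k\le\rho/2$, Assumption A.1 holds.

Let $E_{k,z}$ be the event that $z_k\ne z$ and that $z$ was inspected in fewer than $j$ blocks before the block of $k$. Consider a reference environment with no special scenario, in which every block is live. At most $nK'/j\le N/8$ scenarios are inspected in $j$ or more blocks. So the reference probability of $E_{k,z}$, averaged over $z$, is at least $1-\frac18-\frac12=\frac38$.

Stop the learner's transcript at the end of the $j$th block in which $z$ is inspected. Under $z^*=z$, this stopped transcript differs from the reference only through the law of at most $j$ revealed dip indicators. Each contributes relative entropy at most $\theta\delta^2/(1-\theta)\le2\theta\delta^2$. By Pinsker's inequality, the total variation distance is at most $\delta\sqrt{j\theta}\le1/8$. The stopped transcript determines $E_{k,z}$, so $\Pr(E_{k,z^*})\ge1/4$.

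Given $z^*$, uninspected dip indicators are independent of the transcript. Inspected scenarios lose at least the surcharge. Hence, in a live block, the learner's conditional expected loss is at least
$$\theta\rho t_k\big(1-\delta\mathbf 1\{z_k=z^*\}\big).$$
The expected dip loss of $z^*$ in such a block is $\theta(1-\delta)\rho t_k$. It pays the surcharge in at most $j$ blocks. When $h=1$ it never pays, because inspections then occur only at the last position. The regret is therefore at least
$$\theta\rho h^2\Big(\frac{\delta\ell}4-j\,\mathbf 1\{h>1\}\Big)\ge\frac{\rho h}2\Big(\frac1{384}\sqrt{\frac{K'L}h}-\frac{9K'}L\mathbf 1\{h>1\}\Big).$$
With $c_0=6912^{-2}$, we conclude that
$$\text{regret}\ge c\rho\sqrt{hK'L}\qquad\text{if }h=1\text{ or }hK'\le c_0L^3.\tag{7}$$

*Step 3: parameters.* Taking $h=1$ and $K'=K$ gives the second term of (6).

If $\rho L\le\sqrt{2/c_0}$ or $\rho K\le L$, the third term is at most a constant times the first. Otherwise take $h=\lfloor1/\rho\rfloor$ and $K'=\min\{K,\lfloor c_0L^3/h\rfloor\}$. Then $hL\le K$ and $c_0L^3/h\ge2hL$, so $K'\ge hL\ge2h$. Now (7) gives $c\min\{\sqrt{\rho KL},\rho L^2\}$. □

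**Lemma A.9 (Given refreshes).** For every $p_{\min}\in(0,1]$, there is a refresh rule satisfying Assumption A.2 under which every learner has $R_{\rm cur}\ge c\,\Phi_{\rm given}$ in some environment.

*Proof.* If $L<8$, the claim is $R_{\rm cur}\ge c\rho\sqrt K$. This follows from (7) with $h=1$ and $n=N$, even under full information.

Let $L\ge8$. Take any rule that is independent across episodes and of the learner, and that refreshes each of scenarios 1 and 2 with probability $1/L$ but never both. Sampling one of $N=L$ scenarios uniformly is an example.

We hide a small gap under noise common to both scenarios, as do Gerchinovitz & Lattimore (2016). Slow drift creates a further obstacle: two refreshes close in time cancel that noise. We therefore add a random mask to the gap, and after a refresh we erase the signal before the mask.

*Step 1: construction.* Use $\ell$ blocks, with
$$h=\lfloor L/8\rfloor,\quad\ell=\lfloor K/(2h)\rfloor,\quad\rho'=\tfrac14\min\{\rho,1/L\},\quad\delta=\frac1{16\sqrt\ell},\quad\gamma=\frac{\sqrt\delta}4 .$$
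Then $\delta\le\gamma\le1/16$. Draw a uniform sign $\sigma$. Let $z^*=1$ if $\sigma=1$, and $z^*=2$ otherwise. Scenarios $z>2$ have reward zero. For $z\in\{1,2\}$, set $r_{k,z}=\frac12+\rho't_kA_{k,z}$, with amplitudes $A_{k,z}$ defined as follows.

For each block, draw independent $\xi,\zeta$ with density $\varphi(x)=\cos^2(\pi x/2)$ on $[-1,1]$. Up to and including the block's first refresh of scenario 1 or 2, let
$$A_{k,1}=\xi+\gamma\zeta+\delta\sigma,\qquad A_{k,2}=\xi .$$
Afterwards, freeze the amplitude of the refreshed scenario. Move the other so that, $j$ episodes later, $A_{k,1}-A_{k,2}$ equals
$$D_j=\zeta(\gamma-j/h)_++\sigma(\delta-j/h)_+ .$$
Let $j^*\ge1$ be the lag at which the other scenario is first refreshed in the block, with $j^*=\infty$ if it never is. For $j>j^*$, replace the formula by moving $D_j$ toward zero by $2/h$ per episode, stopping at zero.

In all cases $|D_j|\le2(\gamma-j/h)_+$. Amplitudes are at most 2 in absolute value and change by at most $2/h$ per episode within a block. Each block starts with $t_k=0$. Hence rewards change by at most $4\rho'\le\rho$ per episode, and $r_{k,1},r_{k,2}\in[\frac14,\frac34]$.

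*Step 2: the sign stays hidden.* Condition on the refresh schedule of one block. Let $\iota=1$ if scenario 1 is refreshed first, and $\iota=0$ otherwise. Put
$$x=\frac{\delta-j^*/h}{\gamma-j^*/h}\in[0,\delta/\gamma]\quad\text{if }j^*<\delta h,\qquad x=0\quad\text{otherwise}.$$
Define $\zeta'=\zeta+\sigma x$ and $\xi'=\xi+\iota\sigma(\delta-\gamma x)$. The frozen amplitude is $\xi'+\iota\gamma\zeta'$, and $D_{j^*}=(\gamma-j^*/h)_+\zeta'$. So all observations in the block are functions of $(\xi',\zeta')$ that do not otherwise involve $\sigma$.

We use the squared Hellinger distance $\mathsf H^2(f,f')=\int(\sqrt f-\sqrt{f'})^2$. Since $\int((\sqrt\varphi)')^2=\pi^2/4$, the shifts of $\varphi$ by $+u$ and $-u$ satisfy $\mathsf H^2\le\pi^2u^2$. Also, $\mathsf H^2$ is subadditive over independent coordinates and does not increase under a common map.

The schedule is independent of $\sigma$, and $\Pr(j^*<\delta h)\le\delta h/L\le\delta/8$. The two laws of one block's observations therefore satisfy
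$$\mathsf H^2\le\pi^2\Big(\delta^2+\frac\delta8\cdot\frac{\delta^2}{\gamma^2}\Big)=3\pi^2\delta^2 .$$
Blocks are independent given $\sigma$ and do not depend on the learner. Over the whole horizon, the total variation distance is thus at most $(3\pi^2\delta^2\ell)^{1/2}<1/2$. Any guess of $z^*$ errs with probability at least $1/4$.

*Step 3: regret.* Call episode $k$ *early* if neither scenario 1 nor scenario 2 was refreshed before it in its block. This has probability at least $1-4h/L\ge1/2$, independently of $\sigma$ and of earlier blocks.

In an early episode, $z_k$ is independent of the block's centered variables $\xi,\zeta$. Any choice other than $z^*$ therefore has conditional expected regret at least $\rho't_k\delta$. By Step 2, early episodes contribute at least $\rho'h^2\delta/8$ per block.

In the remaining episodes of a block, the learner can gain on $z^*$ by at most
$$\rho'h\sum_{j\ge1}2(\gamma-j/h)_+\le\rho'h^2\gamma^2=\rho'h^2\delta/16 .$$
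The total regret is at least $\ell\rho'h^2\delta/16=\rho'h^2\sqrt\ell/256$. Since $h\ge L/16$ and $\ell\ge K/(4h)$, this is at least $c\,\Phi_{\rm given}$. □

### A.6 Supervision Regret with Discounting

For vectors $g_1,\dots,g_K$ of norm at most $G$, let $s_k$ be the width of $g_k$ when these vectors are selected in order. Define
$$\Sigma_K=\max_{g_1,\dots,g_K}\sum_k\min\{1,2\bar\alpha s_k+2b_k\},\qquad U_K=(1-\varepsilon)\Sigma_K+\varepsilon K .$$

The quantities in (1) are $c_\alpha=\max\{1,2\bar\alpha\}$, $B_K=\sum_kb_k$ and
$$Q_K=d\log\Big(1+\frac{G^2\min\{K,(1-\lambda)^{-1}\}}{\delta_0d}\Big)+Kd\log\frac1\lambda .$$
Anonymous (2027, Lemma A.6) proves $\sum_k\min\{1,s_k\}\le\sqrt{2KQ_K}$ for every such sequence. We use this only for the comparison
$$U_K\le c_\alpha\sqrt{2KQ_K}+2B_K+\varepsilon K.\tag{8}$$

**Lemma A.10 (UCB is minimax within a factor of two).** Under Assumption A.3, UCB has $R_{\rm sup}\le U_K$. Every rule has $R_{\rm sup}\ge(1-1/M)U_K$ in some environment satisfying that assumption.

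*Proof.* On the calibration event,
$$\max_m\mu_{k,m}\le F_{k,m_k}+\bar\alpha s_{k,m_k}+b_k\le\mu_{k,m_k}+2\bar\alpha s_{k,m_k}+2b_k .$$
The total regret is at most $\Sigma_K\le K$ on this event and at most $K$ off it. This proves the upper bound.

For the lower bound, give every expert the prediction $1/2$ and the feature $g_k$ from a maximizing sequence. Toss one initial coin. With probability $1-\varepsilon$, put $x_k=\min\{1,2\bar\alpha s_k+2b_k\}$ for all $k$; otherwise put $x_k=1$ for all $k$.

In each episode, an independent uniform expert has mean $(1+x_k)/2$, and the others have mean $(1-x_k)/2$. Assumption A.3 holds for every fixed sequence of best experts. Averaged over these sequences, every rule has regret $(1-1/M)U_K$. □

### A.7 Combined Bound and Its Interpretation

**Theorem A.11 (Minimax composite regret).** Suppose Assumptions A.1–A.3 hold.

**(a) Given refreshes.** For every refresh rule, Rule I with UCB satisfies
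$$\boxed{R_{\rm COACH}\le\frac{11(\log N+1)}{p_{\min}}\min\{V,\sqrt V\}+U_K .}$$

**(b) Chosen refreshes.** For $n\ge3$ and $L=N/n$, the better of Rules II and III, with UCB, satisfies
$$\boxed{R_{\rm COACH}\le C\min\Big\{\sqrt{LW\log N}+\rho L^2\log N,\ \sqrt{LV\log N}+L\log N\Big\}+U_K .}$$

**(c) Optimality.** Let the drift bound be $\rho\in(0,1]$ at every step, and let $K\ge\max\{2,L\}$. Put $\Phi=\Phi_{\rm given}$ in model (a) and $\Phi=\Phi_{\rm chosen}$ in model (b). Then
$$\boxed{c\,\Phi+\tfrac12U_K\ \le\ \inf_{\rm learner}\ \sup_{\rm environment}R_{\rm COACH}\ \le\ C\,\Phi\log^2N+U_K .}$$

*Proof.* Lemma A.10 bounds the supervision regret in every case.

For (a), Lemma A.4 gives $\max_ke_k\le\min\{1,V\}$ and $\mathbb E\sum_ke_k^2\le\min\{1,V\}(\log N+2)LV$. Lemma A.5 then gives
$$R_{\rm cur}\le(2\sqrt2+8)(\log N+1)L\min\{V,\sqrt V\}.$$

Part (b) follows from Lemmas A.6 and A.7 and $J\le5L$.

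For the upper bound in (c) with given refreshes, apply Lemma A.5 in two ways. Using $e_k\le1$ and $K\ge L$ gives $C\sqrt{KL}\log N$. Using the last two bounds of Lemma A.4 gives $C\rho L\sqrt{KL}\log^2N$. With chosen refreshes, put $V\le\rho K$ and $W\le\rho^2K$ in (b).

For the lower bound, run the construction of Lemma A.9 or A.8 alongside an independent copy of the construction of Lemma A.10. Each module can simulate the other's environment with private randomness, so the two averaged lower bounds hold together and add. Now fix the curriculum seed and the sequence of best experts so that the sum is at least its average. This also fixes the comparator $z^*$. □

**Comparison with (1).** By (8), the supervision term never exceeds that of (1). Part (a) removes the term $\sqrt{KN\log N}$ and replaces $V$ by $\min\{V,\sqrt V\}$, up to an absolute constant. Under steady drift, the curriculum bound thus falls from order $K$ to order $\sqrt K$. Part (c) shows that, under these assumptions, no algorithm improves on the new bounds by more than a factor $O(\log^2N)$.
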